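# Exponential ReLU DNN Expression of Bounded $\mathbb R_{\rm an,exp}$-Definable Maps and Their Integrals

Claude

*Autonomous unpublished manuscript*

**Abstract** For fixed $d\in\mathbb N$, we study the approximation by deep ReLU networks of bounded functions on $[-1,1]^d$ that are *tame*, meaning definable in the structure $\mathbb R_{\rm an,exp}$. Such functions may have jumps, cusps, layers and essential singularities along curved, intersecting sets. We prove that in $L^p$, $p<\infty$, they are no harder to express than holomorphic functions: accuracy $\varepsilon$ costs at most a power of $\log\log(1/\varepsilon)$ times the network size needed for holomorphic functions at accuracy $\varepsilon^C$. In particular, networks of size $N$ achieve the error $O(\exp(-bN^{1/(d+1)}/(\log N)^c))$. The constants are uniform over each bounded tame family. The same bound holds for parametric integrals of bounded tame functions over cubes of any fixed dimension. It also holds in $W^{k,p}$, for $k\in\{0,1\}$ and $1\le p\le\infty$, if the function lies in $W^{k+\alpha,p}$ for some $\alpha>0$. Applications include transport maps of bounded subanalytic densities, which may vanish or jump, and Bayesian posterior expectations at small noise.

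**Keywords** Deep ReLU neural networks · Exponential convergence · Singularities · O-minimal structures · Parametric integrals

## 1 Introduction

Deep neural networks (DNNs) with ReLU activation approximate holomorphic functions at exponential rates. Many maps of practical interest are built from holomorphic ones but are not holomorphic. Maximizing over a parameter creates kinks, thresholding creates jumps, and inverting a distribution function creates cusps. Even when holomorphy survives, its domain may collapse as a viscosity or a noise level tends to zero.

Opschoor, Schwab and Zech [17, Sect. 4.3.5] observed that networks need less than holomorphy. Their exponential rate persists for $u\circ T^{-1}$, where $u$ is holomorphic and $T$ is a diagonal, piecewise affine change of variables. For general triangular $T$, they noted that the error of approximating $T^{-1}$ must also be accounted for.

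We show that this mechanism applies to a very large class. Every bounded tame function is, to high accuracy and on very few pieces, a holomorphic function composed with the inverse of a triangular map. That inverse is as cheap to express as a holomorphic function.

### 1.1 Recent Results on Exponential Expression Rates

Yarotsky's approximate multiplication [20] led to exponential rates for functions with a convergent Taylor series [10]. In [17], the rate $\exp(-bN^{1/(d+1)})$ was proved in $W^{1,\infty}$ for all real analytic functions on $[-1,1]^d$. Trade-offs between depth and width for analytic functions are studied in [13].

Exponential rates are also known for several specific types of singularity. For weighted analytic functions with corner and edge singularities in dimension $d=2,3$, the rate $\exp(-bN^{1/(2d+1)})$ in $H^1$ is proved in [15]. Univariate boundary layers are treated in [16]. These proofs use the location and the form of the singularities.

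Approximation of definable functions by piecewise polynomials is studied in [1], and approximation of definable sets by ReLU networks in [12]. Both concern general o-minimal structures, where exponential rates are impossible (Sect. 4.3.4).

### 1.2 Contributions of the Present Paper

Let $S_1(n)$ be the size that ReLU networks need to express bounded holomorphic functions of $d$ variables with accuracy $e^{-n}$. Our main result, Theorem 3.4, says that size
$$C(\log n)^c\,S_1(Cn)$$
suffices for every member of a bounded tame family, and for its parametric integrals over a cube. The error is measured in $L^p$, $p<\infty$, or in $W^{k,p}$, $k\in\{0,1\}$, under an arbitrarily small amount of extra Sobolev regularity. No description of the singularities is required.

Combined with [17], this gives the rate stated in the abstract. Its exponent $1/(d+1)$ depends neither on the singularities nor on the number of integration variables. Every improvement of the holomorphic bound carries over, and the optimal exponents for tame and for holomorphic functions coincide (Corollary 3.5). Theorem 3.6 gives the $L^p$ result for rectified power units (RePUs).

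The constants $b,c,C$ depend on the family, and hence on $d$. They come from a compactness argument and are not explicit.

### 1.3 Outline

Section 2 constructs networks from triangular charts and passes from $L^1$ to stronger norms. Section 3 states the existence of charts, treats integration, and proves the expression rates. Section 4 discusses related work, applications and limitations. Two longer proofs are in the appendices.

### 1.4 Notation

We write $I=[-1,1]$, $t_+=\max\{t,0\}$, $[t]=\max\{-1,\min\{1,t\}\}$ and $x_{<j}=(x_1,\dots,x_{j-1})$. The uniform probability measure on $I^m$ is $\mu_m$. For $0<\alpha<1$, $W^{k+\alpha,p}$ is the Sobolev–Slobodeckij space, with $W^{k+\alpha,\infty}=C^{k,\alpha}$.

The set $\mathcal H_m(B)$ consists of the holomorphic functions on $\{z\in\mathbb C^m:|z|_\infty<2\}$ that are bounded by $B$ and real at real points. We put $\mathcal H_0(B)=[-B,B]$. Constants $C,c$ may change from line to line. They never depend on the accuracy or on the member of a family.

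## 2 Deep Neural Network Approximations

### 2.1 DNN Architecture and Calculus

We use the layered feedforward networks (NNs) of [17, Sect. 2.1], with activation $\sigma_r(t)=t_+^r$. The *size* is the number of nonzero weights and biases. Unless stated otherwise, $r=1$.

By [17, Sect. 2.2], composition satisfies $\operatorname{size}(f\circ g)\le2\operatorname{size}(f)+2\operatorname{size}(g)$. The depth of a nonconstant NN is at most its size. Hence $Q$ networks of size at most $N$, each with a bounded number of outputs, can be padded to equal depth and run in parallel with size $CQN$. The maximum of $Q$ numbers has size $CQ$, as does a continuous piecewise affine univariate function with $Q$ pieces.

### 2.2 Holomorphic Functions and the Logarithm

Fix $d$. For $n\ge1$, let $S_r(n)$ be the least integer $N\ge n$ such that every $f\in\mathcal H_d(1)$ is within $e^{-n}$, uniformly on $I^d$, of a $\sigma_r$-NN of size at most $N$. By [17, Theorems 3.6 and 3.10],
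$$S_1(n)\le Cn^{d+1},\qquad S_r(n)\le Cn^d\quad(r\ge2).\tag{2.1}$$
Here we use that the constants in those theorems depend on $f$ only through its supremum on a Bernstein polyellipse, see [17, (3.9)]. Functions in $\mathcal H_j(B)$ with $j\le d$ are covered by scaling and by setting unused inputs to zero.

**Lemma 2.1** *For $m\ge1$ there is a NN of size at most $CS_1(m)$ that is within $e^{-m}$ of $\log$ on $[e^{-m},e^m]$.*

*Proof* Put $b=5/4$. Since $\log(1+z/4)\in\mathcal H_1(1)$, there is a NN $g$ of size $CS_1(m)$ that is within $e^{-m}$ of $\log$ on $[1/b,b]$. After clipping, $|g|\le1$ on $\mathbb R$.

For $i\in\{0,1,2\}$, consider the disjoint intervals $[b^{k-1},b^{k+1}]$ with $k\equiv i \pmod 3$ and $|k|\le5m+1$. Choose continuous piecewise affine $p_i,q_i$ with $O(m)$ pieces as follows. On each such interval, $q_i(t)=b^{-k}t$ and $p_i(t)\le k\log b$, with equality on $[b^{k-1/2},b^{k+1/2}]$. Outside these intervals, $p_i=-3m$.

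On $[e^{-m},e^m]$, each function $p_i+g\circ q_i$ is at most $\log+e^{-m}$. At every point, one of them is at least $\log-e^{-m}$. Their maximum is the required NN. $\square$

### 2.3 ReLU DNN Approximation in Triangular Charts

**Definition 2.2** Let $B\ge1$ and $n\ge3$. A *$(B,n)$-chart* is a map $\psi:I^d\to I^d$ of the form
$$\psi_j(s)=\Theta_j(s_{<j})+\epsilon_j\exp\big(nA_j(s_{<j})+R_js_j\big),\qquad j=1,\dots,d,\tag{2.2}$$
where $\epsilon_j\in\{-1,1\}$, $1/B\le R_j\le n$, $\Theta_j,A_j\in\mathcal H_{j-1}(B)$ and $\partial_j\psi_j\in\mathcal H_j(B)$. Its *core* is $\psi(\frac12I^d)$.

Every chart is injective, and it is inverted by taking $d$ logarithms.

**Proposition 2.3** *Let $u:I^d\to[-B,B]$. Let $\psi^1,\dots,\psi^Q$ be $(B,n)$-charts, and let $F^i\in\mathcal H_d(B)$ satisfy $|u\circ\psi^i-F^i|\le Be^{-n}$ on $I^d$. Then there is a NN $\tilde u$ with $|\tilde u|\le B$ and*
$$\operatorname{size}(\tilde u)\le CQS_1(Cn),\qquad|u-\tilde u|\le(B+1)e^{-n}\ \text{ on the union of the cores}.$$
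*The constant $C$ depends only on $B$ and $d$.*

*Proof* **Step 1.** Consider one pair $(\psi,F)$. Put $\ell(t)=\log\max\{t,e^{-2Bn}\}$, and define $s(x)\in I^d$ recursively by
$$s_j=\Big[R_j^{-1}\Big(\ell\big(\epsilon_j(x_j-\Theta_j(s_{<j}))\big)-nA_j(s_{<j})\Big)\Big].$$
We have $nA_j-R_j\ge-2Bn$. Therefore $s(\psi(z))=z$ for $z\in I^d$. Conversely, if $|s(x)|_\infty<1$, then neither the clipping nor the cutoff in $\ell$ is active, so $x=\psi(s(x))$. Set
$$v(x)=F(s(x))-2B\,(2|s(x)|_\infty-1)_+.$$
Where $|s(x)|_\infty=1$, we have $v\le-B\le u$. It follows that $v\le u+Be^{-n}$ on all of $I^d$. On the core, also $v\ge u-Be^{-n}$.

**Step 2.** The formula for $v$ consists of a bounded number of operations, each with Lipschitz constant at most $e^{Cn}$. For $\Theta_j,A_j,F$ this follows from Cauchy's estimate, since clipping keeps their arguments in the cube even after a perturbation. Replace these functions and the logarithm by NNs of accuracy $e^{-C'n}$, with $C'$ large. All other operations are realized exactly. We obtain a NN $\tilde v$ of size $CS_1(Cn)$ with $|v-\tilde v|\le e^{-n}$ on $I^d$.

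Take the maximum of these $Q$ networks and clip it to $[-B,B]$. $\square$

### 2.4 Passing to Stronger Norms

The next result applies to any function. It is proved in Appendix B.

**Proposition 2.4** *Let $k\in\{0,1\}$, $0<\alpha<1$, $1\le p\le\infty$, and let $h\le1/4$ be a power of $2$. Suppose that $u\in W^{k+\alpha,p}(I^d)$, that $|u|\le1$, and that a NN $g$ satisfies $\|u-g\|_{L^1}\le h^{d+2}$. Then there is a NN $\hat u$ with*
$$\operatorname{size}(\hat u)\le C\big(\operatorname{size}(g)+\log(1/h)\big),\qquad\|u-\hat u\|_{W^{k,p}}\le Ch^\alpha\big(1+\|u\|_{W^{k+\alpha,p}}\big),$$
*where $C$ depends only on $d,\alpha,p$.*

## 3 Exponential Expression Rate Bounds

### 3.1 Tame Functions

Start with the semialgebraic sets, the graph of $\exp:\mathbb R\to\mathbb R$, and the graphs over $I^m$ of functions real analytic near $I^m$. The sets obtained by finitely many Boolean operations, Cartesian products and coordinate projections are the sets definable in $\mathbb R_{\rm an,exp}$. We call them *tame*. Omitting $\exp$ gives the (globally) *subanalytic* sets.

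A map is tame if its graph is. A family $(u_\lambda)_{\lambda\in\Lambda}$ is tame if $(\lambda,x)\mapsto u_\lambda(x)$ is tame, and similarly for families of sets. The parameter set need not be compact. Tameness is preserved by all first-order definitions, including composition, inversion, differentiation and suprema over tame sets.

Given a tame set $X'\subset\mathbb R^{m-1}$ and tame functions $\alpha<\beta$ on it, we call $\{(x',t):x'\in X',\ \alpha(x')<t<\beta(x')\}$ a *band*. Infinite bounds are allowed. Starting from $\mathbb R^0$, a *cell* is a graph or a band over a cell, defined by continuous tame functions. We use three published theorems.

**(T1) Analytic cell decomposition** [8]. Given finitely many tame subsets of $\mathbb R^m$ and tame functions on $\mathbb R^m$, there is a finite partition into cells that is compatible with the sets. The cells are analytic submanifolds, on which the functions are real analytic.

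**(T2) Description by terms** [7, Corollary 4.7]. For each tame function $f$ there are finitely many compositions of subanalytic functions, $\exp$ and $\log$, such that at every point $f$ agrees with one of them.

**(T3) Subanalytic preparation** ([14], in the form of [5, Theorem 2.4]). For a subanalytic function $f(p,t)$ with $t\in\mathbb R$, there is a finite partition of its domain into subanalytic graphs and bands. On each band,
$$f(p,t)=a_0(p)|t-\theta(p)|^{q_0}\,U\big(a_1(p)|t-\theta(p)|^{q_1},\dots,a_m(p)|t-\theta(p)|^{q_m}\big).$$
Here $a_i,\theta$ are subanalytic, $t\ne\theta(p)$, and $q_i\in\mathbb Q$. The argument of $U$ is bounded, and $U$ is analytic and nonzero near the closure of its range.

One cannot obtain our rates by simply emulating the compositions in (T2). Their intermediate values can be of order $\exp(1/\varepsilon)$ and cancel. Moreover, the analytic functions involved may have many more than $d$ arguments.

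### 3.2 Holomorphic Approximation in Charts

**Theorem 3.1** *Let $(u_\lambda)_{\lambda\in\Lambda}$ be a tame family of maps $I^d\to I^l$. There are constants $B,c$ and a tame family $\Psi$ of maps $I^d\to\mathbb R^d$ with the following property. For each $\lambda$ and each integer $n\ge3$ there are at most $B(\log n)^c$ maps $\psi^i\in\Psi$, all $(B,n)$-charts, and maps $F^i\in\mathcal H_d(3/2)^l$, such that*
$$|u_\lambda\circ\psi^i-F^i|_\infty\le e^{-n}\quad\text{on }I^d.\tag{3.1}$$
*The cores cover $I^d$ up to a set of measure at most $B(\log n)^ce^{-n}$.*

The proof is in Appendix A. To see where $\log n$ comes from, consider $x^\lambda$ for $\lambda>0$ and $e^{-n}\le x\le e^{-1}$. Substitute $x=e^{-t}$ and split $[1,n]$ into $O(\log n)$ intervals of ratio $3$. On each of them, $x$ and $x^\lambda$ have the form $\exp(-T(1+s/2))$ with $T>0$ and $s\in I$. This function lies in $\mathcal H_1(1)$ however large $T$ is.

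### 3.3 Parametric Integrals

A *family of tame integrals* is a family
$$u_\lambda(x)=\int_{I^m}f_\lambda(x,y)\,d\mu_m(y),\qquad x\in I^d,\tag{3.2}$$
where $m\ge0$ and $(f_\lambda)$ is a tame family with values in $I$. The case $m=0$ is that of a bounded tame family. For $m>0$, we do not assume that $u_\lambda$ is tame.

To remove overlaps between charts, we use a simple version of a result of Basu [2].

**Lemma 3.2** *Let $(X_\kappa)$ be a tame family of subsets of $\mathbb R^m$. There are $C$ and a tame family $\mathcal Y$ of graphs and bands with the following property. For any $Q\ge1$ of the sets $X_\kappa$, there is a partition of $\mathbb R^m$ into at most $CQ^C$ members of $\mathcal Y$, each contained in or disjoint from each of those sets.*

*Proof* We use induction on $m$, starting from the trivial partition of $\mathbb R^0$. By (T1), there is a nonempty finite list of tame functions $e_i(\kappa,x')$ whose values include all boundary points of the fiber of $X_\kappa$ over $x'\in\mathbb R^{m-1}$.

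Consider the conditions $e_i(\kappa,x')<e_j(\kappa',x')$. Consider also the conditions that the fiber contains $e_i(\kappa,x')$, the points just above it, or the points just below it. These define $O(Q^2)$ sets from a fixed tame family, to which we apply the induction hypothesis. Over each resulting piece, the order of the $e_i(\kappa,\cdot)$ and the membership pattern are constant. Their graphs and the complementary bands give the partition. $\square$

**Proposition 3.3** *For each family (3.2) there are $B,c,l$ and a tame family $\mathcal T$ of maps $I^d\to I^l$ such that, for all $\lambda$ and all integers $n\ge3$,*
$$\Big\|u_\lambda-\sum_{i=1}^QG_i\circ\tau_i\Big\|_{L^1(I^d)}\le B(\log n)^ce^{-n}$$
*with some $Q\le B(\log n)^c$, $G_i\in\mathcal H_l(B)$ and $\tau_i\in\mathcal T$.*

*Proof* For $m=0$, take $G_1(z)=z$ and $\tau_1=u_\lambda$. We now integrate one variable at a time, which does not increase $L^1$ errors. By linearity, it suffices to approximate $\int_IG(\tau(x,y))\,dy$, uniformly for $G\in\mathcal H_l(B)$ and for $\tau:I^{d+1}\to I^l$ in a tame family.

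Apply Theorem 3.1 to this family. Since $G$ is uniformly Lipschitz on $\frac32I^l$, each resulting pair $(\psi,F)$ satisfies
$$G\circ F\in\mathcal H_{d+1}(B),\qquad|G\circ\tau\circ\psi-G\circ F|\le Ce^{-n}.\tag{3.3}$$
By Lemma 3.2, the union of the chart images splits into a null set and $C(\log n)^c$ disjoint bands from a fixed tame family. Each band lies in one chart image.

Let $\{x\in Y',\ \alpha(x)<y<\beta(x)\}$ be such a band, in the image of $\psi$. This image is compact, so it also contains the endpoints of the fibers. Define
$$W(s',t)=\int_0^t(G\circ F)(s',\zeta)\,\partial_{d+1}\psi_{d+1}(s',\zeta)\,d\zeta.$$
Then $W\in\mathcal H_{d+1}(C)$. Because $\psi$ is triangular, substitution gives, for $x\in Y'$,
$$\int_{\alpha(x)}^{\beta(x)}G\big(F(\psi^{-1}(x,y))\big)\,dy=W\big(\psi^{-1}(x,\beta(x))\big)-W\big(\psi^{-1}(x,\alpha(x))\big).$$

Put $G'(s,z)=zW(s)$. Let $\tau'(x)=(\psi^{-1}(x,\beta(x)),1)$ on $Y'$ and $\tau'=0$ elsewhere. The first term on the right, extended by zero, equals $G'\circ\tau'$. The second is treated in the same way. The maps $\tau'$ lie in a fixed tame family, since the charts and the bands do. Summing over the bands and using (3.3) and the bound on the uncovered measure completes the proof. $\square$

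### 3.4 ReLU DNN Approximation

**Theorem 3.4** *Let $(u_\lambda)$ be a family of tame integrals on $I^d$, for example a tame family with values in $I$. Let $1\le p\le\infty$, $k\in\{0,1\}$ and $0<\alpha<1$. There are constants $b,c,C>0$, independent of $\lambda$, such that for all $\lambda$ and $n\ge3$ the following bounds are attained by ReLU NNs of size at most*
$$C(\log n)^cS_1(Cn).\tag{3.4}$$

*(a) If $p<\infty$, there is such a NN $\tilde u$ with $\|u_\lambda-\tilde u\|_{L^p(I^d)}\le e^{-n}$.*

*(b) If $u_\lambda\in W^{k+\alpha,p}(I^d)$, there is such a NN $\hat u$ with*
$$\|u_\lambda-\hat u\|_{W^{k,p}(I^d)}\le e^{-n}\big(1+\|u_\lambda\|_{W^{k+\alpha,p}(I^d)}\big).$$

*In particular, for every $N\ge3$, both statements hold for NNs of size at most $N$, with $e^{-n}$ replaced by*
$$C\exp\Big(-b\,\frac{N^{1/(d+1)}}{(\log N)^c}\Big).\tag{3.5}$$

*Proof* **Step 1.** We may take $n$ to be an integer. Use the approximation of Proposition 3.3, and apply Theorem 3.1 to the family $\mathcal T$. As in (3.3), the charts for $\tau_i$ satisfy the hypotheses of Proposition 2.3 for $G_i\circ\tau_i$, with uniform constants. Each term therefore has a bounded NN approximation of size (3.4) and $L^1$ error $C(\log n)^ce^{-n}$.

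Add these networks and clip the sum to $I$. After enlarging $c$, we get $\tilde u$ of size (3.4) with
$$\|u_\lambda-\tilde u\|_{L^p}^p\le2^{p-1}\|u_\lambda-\tilde u\|_{L^1}\le C(\log n)^ce^{-n}.$$
Replacing $n$ by a fixed multiple proves (a).

**Step 2.** In Proposition 2.4, choose $h$ with $Ch^\alpha\le e^{-n}$ and $\log(1/h)\le C'n$. Part (a), with $p=1$, supplies the network $g$. This proves (b).

**Step 3.** By (2.1), the size is at most $Cn^{d+1}(\log n)^c$. Take $n=bN^{1/(d+1)}(\log N)^{-c}$ with $b$ small. If this gives $n<3$, use the zero network and enlarge $C$. $\square$

Holomorphic functions restricted to the cube are tame. The theorem is thus optimal in the following sense.

**Corollary 3.5** *The following two numbers are equal:*

1. *the infimum of all $\kappa\ge1$ with $S_1(n)=O(n^\kappa)$;*
2. *the infimum of all $\kappa\ge1$ such that every tame $u:I^d\to I$ has NN approximations of $L^1$ error $e^{-n}$ and size $O(n^\kappa)$, with a constant depending on $u$.*

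*Proof* By Theorem 3.4, the second is at most the first. Conversely, let $\kappa$ have the second property, and let $\mathcal H$ be the real Banach space with unit ball $\mathcal H_d(1)$. Let $E_j$ consist of those $f\in\mathcal H$ whose $L^1$ distance from the NNs of size at most $jn^\kappa$ is at most $je^{-n}$ for all $n\ge3$.

The sets $E_j$ are closed and cover $\mathcal H$. By Baire's theorem, one of them contains a ball. Taking differences and scaling gives $L^1$ error $Ce^{-n}$ and size $Cn^\kappa$ uniformly on $\mathcal H_d(1)$. Proposition 2.4 with $p=\infty$ now gives $S_1(n)=O(n^\kappa)$. $\square$

### 3.5 RePU DNN Approximation

**Theorem 3.6** *Let $r\ge2$ and $p<\infty$. Theorem 3.4(a) holds for $\sigma_r$-NNs of size $C(\log n)^cS_r(Cn)$. Hence size $N\ge3$ gives the $L^p$ error $C\exp(-bN^{1/d}/(\log N)^c)$, uniformly in $\lambda$.*

*Proof* Use $\sigma_r$-NNs for the holomorphic functions in Lemma 2.1 and Proposition 2.3. In the remaining subnetworks, replace $\sigma_1$ by
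$$t\mapsto\frac1{r!\,\eta^{r-1}}\sum_{i=0}^{r-1}(-1)^{r-1-i}\binom{r-1}{i}\sigma_r(t+i\eta).$$
This is an average of translates of $\sigma_1$ by at most $(r-1)\eta$. The modified construction therefore converges uniformly on $I^d$ as $\eta\to0$. By the $\sigma_r$-calculus of [17, Sect. 2.2], its size grows by a factor independent of $\eta$ and $n$. Conclude with (2.1). $\square$

## 4 Conclusion

### 4.1 Main Results

In fixed dimension, the singularities of bounded tame functions and of their parametric integrals do not change the exponent of exponential DNN expression in $L^p$, $p<\infty$. The same is true in $W^{k,p}$, $k\in\{0,1\}$, for members of $W^{k+\alpha,p}$. We have not determined the least possible power $c$ of the logarithm, and we do not assert that the weights depend continuously on $\lambda$.

### 4.2 Related Results

Theorem 3.1 belongs to the theory of parametrizations of definable sets. Analytic charts outside a small exceptional set go back to Yomdin, see [22]. Cluckers, Pila and Wilkie [6] obtained polynomially many $C^r$-charts for subanalytic sets, allowing also real powers. Binyamini and Novikov [4] introduced complex cells. They also observed that the hyperbola $xy=\varepsilon$ needs, and can be covered by, order $\log\log(1/\varepsilon)$ holomorphic discs [4, Sect. 1.2.1]. Binyamini, Carmon and Novikov [3] combine complex cells with the unrestricted exponential.

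Our application needs charts of the explicitly invertible form (2.2), so we construct them directly. The method of adjoining exponentials one at a time in a non-archimedean field, and of deducing uniform statements by compactness, comes from [7, 9]. In Appendix B, averaging over mesh translations follows [19], and splitting the nodes into sublattices follows [21].

The weighted analytic classes of [15] contain functions that are not tame, so Theorem 3.4 does not contain that result. For bounded tame functions in $H^{1+\alpha}$, it gives the exponent $1/(d+1)$, up to logarithms, in place of $1/(2d+1)$.

### 4.3 Applications and Limitations

#### 4.3.1 Quantities Derived from Parametric PDEs

Let $q(x,y)$ be real analytic on $I^d\times I^m$, for example a quantity of interest of a parametric PDE. The worst-case value $\max_yq(x,y)$ is tame and Lipschitz, so (3.5) holds for it in $L^\infty$. The failure probabilities $\mu_m\{y:q(x,y)>t\}$ form a family (3.2), so (3.5) holds in $L^p$, $p<\infty$, uniformly in $t$. No nondegeneracy of maximizers or level sets is needed.

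#### 4.3.2 Transport to Densities That Vanish or Jump

Let $\pi\ge0$ be a bounded subanalytic probability density on $I^d$. The functions
$$P_j(y_{<j},t)=\int_{-1}^t\int_{I^{d-j}}\pi(y_{<j},\zeta,z)\,dz\,d\zeta$$
are sums of products of subanalytic functions and their logarithms [5, Theorem 1.3], and hence tame. The Knothe–Rosenblatt map pushing $\mu_d$ to $\pi$ is given by
$$T_j(x)=\min\Big\{t\in I:\ P_j(T_{<j}(x),t)\ge\tfrac{1+x_j}2P_j(T_{<j}(x),1)\Big\}.$$
It is tame as well. So there is a NN $\tilde T$ of size at most $N$ for which $\|T-\tilde T\|_{L^p}$ is bounded by (3.5), for any fixed $p<\infty$. The $p$-Wasserstein distance between $\tilde T_\#\mu_d$ and $\pi$ obeys the same bound. The exponential rates in [23] assume a positive analytic density.

#### 4.3.3 Bayesian Inversion at Small Noise

Let $G:I^m\to\mathbb R^d$ be tame and Lipschitz, and let $\phi:I^m\to I$ be tame. With prior $\mu_m$ and additive Gaussian noise of covariance $\eta^2\,\mathrm{Id}$, $0<\eta\le1$, the posterior expectation of $\phi$ given data $x\in I^d$ is $U_\eta=Z'/Z$. Here
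$$Z'=\int\phi\,e^{-V/\eta^2}d\mu_m,\qquad Z=\int e^{-V/\eta^2}d\mu_m,\qquad 2V(x,y)=|x-G(y)|^2-\min_{y'}|x-G(y')|^2.$$
Exponential rates at a fixed noise level were proved in [11].

**Proposition 4.1** *For $n\ge\max\{3,\log(1/\eta)\}$, there is a NN of size at most $Cn^{d+1}(\log n)^c$ that is within $e^{-n}$ of $U_\eta$ in $W^{1,\infty}(I^d)$. The constants are independent of $\eta$.*

*Proof* Both $Z$ and $Z'$ are families (3.2). The function $V(x,\cdot)$ is uniformly Lipschitz and has a zero, so $Z\ge\zeta:=\eta^{2m}/C\ge e^{-Cn}$. The univariate functions $t\mapsto\zeta/\max\{t,\zeta\}$ form a bounded tame family with Lipschitz constants $1/\zeta$.

By Theorem 3.4, approximate this univariate function uniformly, and $Z,Z'$ in $L^1$, all with accuracy $e^{-C'n}$. A product network [17, Proposition 2.5] then gives $U_\eta$ with $L^1$ error $C\zeta^{-2}e^{-C'n}$. Differentiating the quotient, in which the minimum cancels, gives $\|U_\eta\|_{C^2}\le C\eta^{-4}$. Take $C'$ large and apply Proposition 2.4. $\square$

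No identifiability assumption on $G$ is used.

#### 4.3.4 Limits of the Result

*Continuity does not suffice in Theorem 3.4(b).* The function $u(x)=1/\log(e^2/|x_2-x_1^2|)$, extended by zero, is tame and continuous on $I^2$. A NN of size $N$ is affine on each of at most $2^N$ convex sets covering $I^2$. Among $2^N+1$ points $(t,t^2)$ with equally spaced $t\in I$, two lie in the same set. Their midpoint satisfies $x_2-x_1^2\ge4^{-N}$. The uniform error is therefore at least $1/(4+2N\log4)$.

*An arbitrary o-minimal structure does not suffice.* Every $C^\infty$ function on $I^d$ is a sum of two functions, each definable in some o-minimal structure [18]. Suppose all such summands had $L^1$ approximations of polylogarithmic size. The Baire argument of Corollary 3.5, applied in $C^\infty(I^d)$, would give a uniform polylogarithmic bound in $L^\infty$ on the unit ball of some $C^k(I^d)$. All NNs of size $N$ fit into one architecture with $O(N^3)$ weights, so this contradicts the algebraic lower bound of [20, Theorem 4].

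## A Proof of Theorem 3.1

Throughout, tame functions are extended by zero outside their domains.

### A.1 Reduction to an Ultrafilter

Let $\Omega=\Lambda\times\{3,4,\dots\}\times I^d$. A *label* for $n$ is a tuple $\mathbf k$ of integers in $[0,\log n]$. There are at most $(2\log n)^m$ labels of length $m$. We consider two types of subsets of $\Omega$. In each, the length of the label is fixed by $g$.

- **Type E.** Given $j$ and a tame function $g$, take all $(\lambda,n,x)$ such that $|x_j-g(\lambda,n,\mathbf k,x_{<j})|\le e^{-n}$ for some label $\mathbf k$.
- **Type C.** Given $B$ and a tame map $g$, take all $(\lambda,n,x)$ such that, for some label $\mathbf k$, the map $g(\lambda,n,\mathbf k,\cdot)$ is a $(B,n)$-chart, has $x$ in its core, and satisfies (3.1) with some $F\in\mathcal H_d(3/2)^l$.

For fixed $(\lambda,n)$, a set of type E has measure at most $C(\log n)^ce^{-n}$, and a set of type C uses at most $C(\log n)^c$ charts. The theorem thus follows if finitely many such sets cover $\Omega$. If they do not, there is an ultrafilter $\mathcal U$ on $\Omega$ containing none of them. We assume that $\mathcal U$ contains no set of type E and show that it contains one of type C.

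We work in the ultrapower $\mathbb R^\Omega/\mathcal U$. All assertions, including those on holomorphy, are to hold on a set belonging to $\mathcal U$. The coordinates $\lambda,n,x$ are now tuples in this ordered field, and "real" refers to its constants.

An element is *finite* if its modulus is bounded by a real number. It is then the sum of a real number, its *standard part*, and an infinitesimal. We write $a\asymp b$ if $a/b$ and $b/a$ are finite, and $a=O(n)$ if $a/n$ is finite. We call $a$ *negligible* if $|a|\le e^{-Cn}$ for every real $C$.

Let $H_j$ be the set of all elements $g(\lambda,n,\mathbf k,x_1,\dots,x_j)$. Here $g$ is tame, and $\mathbf k$ is any function on $\Omega$ whose values are labels of a fixed length. Put $K=H_0$. Each $H_j$ is a field containing $\mathbb R$ and closed under tame functions. Our assumption on $\mathcal U$ gives
$$|x_j-\theta|>e^{-n}\qquad\text{for all }\theta\in H_{j-1}.\tag{A.1}$$
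Taking for $\theta$ the standard part of $x_j$ shows that $n$ is infinite. The labels ensure that
$$a=O(n),\ a\text{ infinite}\quad\Longrightarrow\quad a\asymp R\ \text{ for some }R\in K\cap[1,n].\tag{A.2}$$
Indeed, take $R=e^k$, where $k$ is the integer in $[0,\log n]$ nearest to $\log|a|$.

A function is *$K$-tame* if it has the form $g(p,\cdot)$, with $g$ tame and $p$ a tuple from $K$. Sets are treated likewise. By taking fibers, (T1) holds for $K$-tame sets and functions.

Call a tuple $(s_1,\dots,s_j)$ *generic* if $s_i\in H_i\setminus H_{i-1}$ for all $i$. By (A.1), $x$ is generic. A $K$-tame cell containing a generic tuple is open, since otherwise one coordinate would be a $K$-tame function of the preceding ones. Applying this to zero sets gives an identity principle.

**(IP)** *A $K$-tame function that is analytic on $(-\rho,\rho)^j$ and vanishes at a generic point of this cube vanishes on the whole cube.*

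### A.2 Two Field Extensions

Let $\mathcal A_m$ consist of the $K$-tame functions whose restriction to $(-\rho,\rho)^m$ extends holomorphically to $\{|z|_\infty<\rho\}$ with bound $B$, for some real $\rho,B>0$. For a set $S$ of infinitesimals, put
$$\mathcal A[S]=\{\Phi(s_1,\dots,s_m):\ m\ge0,\ \Phi\in\mathcal A_m,\ s_i\in S\}.$$

By an *analytic function of* some finite elements we mean the value at these elements of an ordinary function that is analytic at their standard parts. By Cauchy's estimate, $\Phi\in\mathcal A_m$ maps a polydisc of sufficiently small real radius into any given neighborhood of the standard part of $\Phi(0)$. Compositions can therefore be formed, and we obtain two rules:

- $\mathcal A[S]$ is closed under analytic functions.
- If $S'\subset\mathcal A[S]$ consists of infinitesimals, then $\mathcal A[S']\subset\mathcal A[S]$.

Call a field $L$ with $K\subset L\subset H_d$ *closed* if it is closed under subanalytic functions and under $\log$. It then contains $e^w$ for each finite $w\in L$. Call it *balanced* if $\log|a|\in K+O(n)$ for all nonzero $a\in L$. The field $K$ has both properties.

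Let $\mathfrak o(L)$ be the set of infinitesimals of $L$. All finite elements of $L$ lie in $\mathcal A[\mathfrak o(L)]$. Let $L\langle t\rangle$ be the closure of $L\cup\{t\}$ under subanalytic functions. If $L$ is closed and $t\notin L$, then by (T3) each $f\in L\langle t\rangle$ has the form
$$f=a_0|t-\theta|^{q_0}\,U\big(a_1|t-\theta|^{q_1},\dots,a_m|t-\theta|^{q_m}\big),\qquad a_i,\theta\in L.\tag{A.3}$$
The arguments of $U$ are finite, and its value is $\asymp1$. If $f$ is finite, it is thus an analytic function of the finite elements $a_i|t-\theta|^{q_i}$, $i\ge0$.

**Lemma A.1** *Let $L$ be closed and balanced, and let $y\in H_d\setminus L$. Suppose that for each $\theta\in L$, the difference $y-\theta$ is $\asymp$ an element of $L$. Then $L\langle y\rangle$ is closed and balanced. Every finite set of finite elements of $L\langle y\rangle$ lies in*
$$\mathcal A[\mathfrak o(L)\cup\{s\}]\quad\text{for some infinitesimal }s=(y-a)/r,\quad a,r\in L,\ r>0.$$
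*The element $s$ may be replaced by any infinitesimal $s'=(y-a')/r'$ of the same form with $r'\le r$.*

*Proof* Let $\theta\in L$. After adjusting by a real factor, the hypothesis gives $|y-\theta|=r(1\pm s)$, with $s$ of the stated form. Insert this into (A.3). Each nonzero $f\in L\langle y\rangle$ is then $\asymp$ some $b\in L$, so
$$\log|f|=\log|b|+\log|f/b|.$$
The last term is a finite element of $L\langle y\rangle$. This proves the first assertion. If $f$ is finite, it is an analytic function of $s$ and of finite elements of $L$.

Finally, $s=(a'-a)/r+(r'/r)s'$, and both coefficients are finite when $r'\le r$. This proves the last assertion. For finitely many $f$, choose the smallest $r$. $\square$

**Lemma A.2** *Let $L$ be closed, $w\in L$ and $t=e^w\notin L$. Then $L\langle t\rangle$ is closed. It is balanced if $L$ is balanced and $w=O(n)$. Each of its finite elements is an analytic function of finite elements of $L$ and of infinitesimals*
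$$e^v\notin L,\qquad v=\log|a|+qw,\quad a\in L\setminus\{0\},\ q\in\mathbb Q\setminus\{0\}.\tag{A.4}$$

*Proof* For $v$ as in (A.4), $e^v=|a|t^q$ is not in $L$, since $t$ is not. Hence $v$ is infinite, and $e^v$ is infinite or infinitesimal. For $\theta\in L$, it follows that $|t-\theta|$ equals $t(1-\theta/t)$ with $\theta/t$ infinitesimal, or $|\theta|(1-t/\theta)$ with $t/\theta$ infinitesimal.

Inserting this into (A.3) gives the last assertion. It also shows that each nonzero $f\in L\langle t\rangle$ satisfies $f\asymp at^q$ for some $a\in L$ and $q\in\mathbb Q$. Thus $\log|f|-\log|a|-qw$ is a finite element of $L\langle t\rangle$, which gives the other assertions. $\square$

### A.3 Construction of Coordinates

**Lemma A.3** *There are closed, balanced fields $K=M_0\subset\dots\subset M_d$, with $M_j\subset H_j$ and $x_j\in M_j$ for $j\ge1$, such that:*

*(i) If $w\in M_j$ and $w=O(n)$, then $e^w\in M_j$.*

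*(ii) Every finite element of $H_j$ differs negligibly from an element of $M_j$.*

*(iii) Let $j\ge1$, and let $E$ be a finite set of finite elements of $M_j$. Then there is an infinitesimal $s_j$ with $E\subset\mathcal A[\mathfrak o(M_{j-1})\cup\{s_j\}]$ and*
$$x_j=\theta\pm\exp(na+Rs_j),\tag{A.5}$$
*where $\theta,a\in M_{j-1}$ are finite and $R\in K\cap[1,n]$.*

*Proof* The claims are clear for $j=0$. Suppose that $L=M_{j-1}$ has been constructed.

**Step 1.** We find $y$ satisfying the hypothesis of Lemma A.1, and bring the element $s=(y-a')/r$ from that lemma into the form (A.5).

Suppose first that the hypothesis holds for $y=x_j$. We may assume $r\le1$, because $x_j$ minus its standard part is an admissible $s$ with $r=1$. Then $a'$ is finite, and $r>e^{-n}$ by (A.1). Now
$$x_j=(a'-r)+\exp\big(\log r+\log(1+s)\big).$$
This is (A.5) with $R=1$ and $s_j=\log(1+s)$.

Otherwise, there is $\theta\in L$ such that $x_j-\theta$ is $\asymp$ no element of $L$. This difference is infinitesimal, since otherwise it would be $\asymp1+|\theta|$. So $\theta$ is finite, and $y=\log|x_j-\theta|$ lies in $(-n,0)$.

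For each $b\in L$, the difference $y-b$ is infinite. Otherwise $b=O(n)$, and $x_j-\theta\asymp e^b\in L$ by (i). If $b=O(n)$, then $y-b$ is $\asymp$ an element of $K$ by (A.2). If not, then $y-b\asymp b$. Hence Lemma A.1 applies to $y$.

In $s=(y-a')/r$, the element $r$ is now infinite. We may assume $r\le n$, because $y/n$ minus its standard part is admissible. Then $a'=O(n)$, and (A.2) gives $R\in K\cap[1,n]$ with $R\asymp r$. Thus (A.5) holds with $a=a'/n$ and $s_j=(r/R)s$.

In both cases $L_0=L\langle y\rangle\subset H_j$ is closed and balanced, and $s\in\mathcal A[\mathfrak o(L)\cup\{s_j\}]$.

**Step 2.** By Zorn's lemma, choose $M_j$ maximal among the closed, balanced fields between $L_0$ and $H_j$ whose finite elements all lie in $\mathcal A[\mathfrak o(L_0)]$. Lemma A.1 and Step 1 give (iii).

Suppose that $w\in M_j$, $w=O(n)$ and $t=e^w\notin M_j$. By Lemma A.2, $M_j\langle t\rangle$ is closed and balanced. Consider an infinitesimal $e^v$ as in (A.4). The exponent $v$ is negative and infinite, and it lies in $K+O(n)$. It is therefore $\asymp$ an element of $K$: use (A.2) if $v=O(n)$, and its summand in $K$ otherwise. Adjusting by a real factor, we get
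$$v=-T(1+\eta),\qquad0<T\in K,\quad\eta\in\mathfrak o(M_j).$$
The function $z\mapsto\exp(-T(1+z))$ is $K$-tame and bounded by $1$ on the complex unit disc. Consequently,
$$e^v\in\mathcal A[\mathfrak o(M_j)]\subset\mathcal A[\mathfrak o(L_0)].$$
By Lemma A.2, all finite elements of $M_j\langle t\rangle$ lie in $\mathcal A[\mathfrak o(L_0)]$. This contradicts maximality. Hence (i) holds, and in particular $x_j\in M_j$.

**Step 3.** Choose $M$ maximal among the closed fields between $M_j$ and $H_j$ whose finite elements differ negligibly from elements of $M_j$. If $v\in M$ and $v=O(n)$, apply this property to $v/n$. We get $v=v_0+\eta$, with $v_0\in M_j$ and $\eta\in M$ negligible. By (i), $e^v\in M$.

Now suppose that $w\in M$ and $t=e^w\notin M$. By what we just showed, the exponents in (A.4) are not $O(n)$, so those infinitesimals are negligible. Replacing them by zero changes a finite element of $M\langle t\rangle$ negligibly and produces an element of $M$. This contradicts maximality.

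So $M$ is closed under $\exp$, $\log$ and subanalytic functions. It contains $K$ and $x_1,\dots,x_j$, and (T2) gives $M=H_j$. This proves (ii). $\square$

### A.4 Construction of a Chart

**Lemma A.4** *Let $0\le j\le d$. Let $X$ be a $K$-tame set containing $(x_1,\dots,x_j)$, and let $E$ be a finite set of finite elements of $M_j$. There are a generic tuple $s=(s_1,\dots,s_j)$ of infinitesimals, a real $\rho>0$, and a map $\psi=(\psi_1,\dots,\psi_j)$ of the form (2.2), such that*
$$\psi(s)=(x_1,\dots,x_j),\qquad E\subset\mathcal A[\{s_1,\dots,s_j\}],\qquad\psi((-\rho,\rho)^j)\subset X.$$
*Here $\Theta_i,A_i\in\mathcal A_{i-1}$, $\psi_i\in\mathcal A_i$ and $R_i\in K\cap[1,n]$.*

*Proof* We use induction on $j$, the case $j=0$ being trivial. Write $x'=x_{<j}$. By (T1), we may assume that $X$ is an open cell contained in $I^j$, say
$$X=\{(z',z_j):z'\in X',\ \alpha(z')<z_j<\beta(z')\}.$$

Apply Lemma A.3(ii) to $\alpha(x')+e^{-n}/2$ and $\beta(x')-e^{-n}/2$. In view of (A.1), we obtain $K$-tame functions $\tilde\alpha,\tilde\beta$ whose values at $x'$ lie in $M_{j-1}$ and satisfy
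$$\alpha(x')<\tilde\alpha(x')<x_j<\tilde\beta(x')<\beta(x').$$
Shrink $X'$ to an open cell containing $x'$ on which $\tilde\alpha,\tilde\beta$ are analytic, $\alpha<\tilde\alpha$ and $\tilde\beta<\beta$. By (A.1),
$$\ell_-=n^{-1}\log(x_j-\tilde\alpha(x')),\qquad\ell_+=n^{-1}\log(\tilde\beta(x')-x_j)$$
are finite elements of $M_j$. Add them and $x_j$ to $E$.

Lemma A.3(iii) gives $s_j,\theta,a,R$ and a finite set $E'\subset\mathfrak o(M_{j-1})$ with $E\subset\mathcal A[E'\cup\{s_j\}]$. By (A.5), $s_j\in H_j\setminus H_{j-1}$. Apply the induction hypothesis to $X'$ and $E'\cup\{\theta,a\}$. It gives $s'$ and $\psi'$, together with $\Theta_j,A_j\in\mathcal A_{j-1}$ such that $\theta=\Theta_j(s')$ and $a=A_j(s')$. These data define $\psi_j$ by (2.2). With $s=(s',s_j)$, the first two assertions hold.

Write $x_j=\Phi(s)$ and $\ell_\pm=\Phi_\pm(s)$ with $\Phi,\Phi_\pm\in\mathcal A_j$. By (IP), on a cube of small real radius,
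$$\psi_j=\Phi,\qquad\psi_j-\tilde\alpha\circ\psi'=e^{n\Phi_-}>0,\qquad\tilde\beta\circ\psi'-\psi_j=e^{n\Phi_+}>0.$$
Thus $\psi_j\in\mathcal A_j$, and $\psi$ maps this cube into $X$. $\square$

*Completion of the proof of Theorem 3.1.* By Lemma A.3(ii), there is a $K$-tame map $f$ with $f(x)\in M_d^l$ and $|u_\lambda(x)-f(x)|_\infty<e^{-n}$. Choose an open $K$-tame cell $X\subset I^d$ containing $x$ on which $f$ is analytic and this inequality holds. Apply Lemma A.4 to $X$ and the components of $f(x)$. We obtain $s$, $\psi$ and $F\in\mathcal A_d^l$ with $f(x)=F(s)$. By (IP), $f\circ\psi=F$ on a cube of small real radius.

Since $|F(s)|_\infty\le1+e^{-n}$ and $s$ is infinitesimal, we have $F(\delta\,\cdot)\in\mathcal H_d(3/2)^l$ for small real $\delta>0$. By Cauchy's estimate, $\psi(\delta\,\cdot)$ is then a $(B,n)$-chart for some real $B$. It satisfies (3.1), and its core contains $x$. Being $K$-tame, it has the form $g(\lambda,n,\mathbf k,\cdot)$. Hence $\mathcal U$ contains a set of type C. $\square$

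## B Proof of Proposition 2.4

After clipping, we may assume $|g|\le1$ on $\mathbb R^d$. If $p=\infty$, use the continuous representative of $u$. Put $\gamma=1-2h$, and let $\xi$ be uniformly distributed in $[0,h)^d$. For $x\in I^d$, define
$$J_\xi f(x)=\sum_zf(\gamma z)\prod_{i=1}^d\big(1-|x_i-z_i|/h\big)_+,$$
where $z$ runs over $(\xi+h\mathbb Z^d)\cap(-1-h,1+h)^d$. All points $\gamma z$ lie in $I^d$.

**Step 1.** We have
$$\mathbb E\sum_z|u-g|(\gamma z)\le(\gamma h)^{-d}h^{d+2}\le2^dh^2.$$
With probability at least $3/4$, all nodal errors are therefore at most $Ch^2$. In that event, $\|J_\xi u-J_\xi g\|_{W^{1,\infty}}\le Ch$.

**Step 2.** The value $J_\xi u(x)$ is a convex combination of the values $u(\gamma z)$ at the vertices of the mesh cell containing $x$. If $k=1$, then for almost all $(x,\xi)$, the quantity $\gamma^{-1}\partial_iJ_\xi u(x)$ is a convex combination of the edge averages $\int_0^1\partial_iu(\gamma(z+the_i))\,dt$.

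All points occurring here are within $3h$ of $x$ in the maximum norm. For fixed $x$, $t$ and choice of vertex, their probability density is at most $(\gamma h)^{-d}$. For $p<\infty$, Jensen's inequality gives
$$\mathbb E\|u-J_\xi u\|_{W^{k,p}}^p\le C\sum_{|\nu|\le k}\Big(h^p\|\partial^\nu u\|_{L^p}^p+h^{-d}\iint_{|x-y|_\infty\le3h}|\partial^\nu u(x)-\partial^\nu u(y)|^p\,dx\,dy\Big),$$
with $x,y\in I^d$. The right side is at most $Ch^{\alpha p}\|u\|_{W^{k+\alpha,p}}^p$. So with probability at least $3/4$,
$$\|u-J_\xi u\|_{W^{k,p}}\le Ch^\alpha\|u\|_{W^{k+\alpha,p}}.$$
For $p=\infty$ this holds for every $\xi$, by Hölder continuity. Fix $\xi$ for which the conclusions of both steps hold.

**Step 3.** It remains to emulate $J_\xi g$. On $[-4,4]$, the function $D(t)=\operatorname{dist}(t,4h\mathbb Z)$ is a scaled iterated hat function, and so a NN of size $C\log(1/h)$. For $\kappa\in\{0,1,2,3\}^d$, put
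$$t_i=x_i-\xi_i-h\kappa_i,\qquad a_i=(1-D(t_i)/h)_+,\qquad q_i=x_i+h-D(t_i+h),\qquad b=g(\gamma q).$$
All $a_i$ are positive exactly when $|x-z|_\infty<h$ for some $z\in\xi+h\kappa+4h\mathbb Z^d$, and then $q=z$. Hence $J_\xi g=\sum_\kappa a_1\cdots a_d\,b$.

By [17, Proposition 2.6], a NN $\Pi$ of size $C\log(1/h)$ approximates the product on $I^{d+1}$ with $W^{1,\infty}$ error $Ch^2$. Set
$$\hat\Pi(a,b)=\sum_{\omega\in\{0,1\}^d}(-1)^{d-|\omega|}\,\Pi(\omega_1a_1,\dots,\omega_da_d,b).$$
This NN vanishes whenever some $a_i=0$. Its difference from $a_1\cdots a_db$ has supremum and Lipschitz constant at most $Ch^2$. On each box where all $a_i>0$, the value $b$ is constant and the $a_i$ are $1/h$-Lipschitz. Outside these boxes, both expressions vanish.

Therefore $\hat u=\sum_\kappa\hat\Pi(a,b)$ satisfies $\|\hat u-J_\xi g\|_{W^{1,\infty}}\le Ch$. Its size is at most $C(\operatorname{size}(g)+\log(1/h))$. $\square$
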